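\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\tE}{\mathsf E}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal F}

\begin{document}
\title{A short proof of the lifted duality formula for $\ell_0$ sparse regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\medskip

Stojnic expressed the limiting objective of $\ell_0$ maximum-likelihood (ML) decoding, at a fixed norm and a fixed overlap with the signal, as a stationary value of an explicit functional. His derivation uses fully lifted random duality theory and assumes its ``complete sfl RDT frame''. We give a direct proof that needs neither. The main step is an overlap concentration lemma, obtained by subtracting the Gaussian integration by parts formulas of two adjacent lifting levels. Both bounds on the objective follow from this lemma. The proof also identifies the stationary point that must be used.

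\medskip\noindent{\bf Index Terms: Sparse regression; $\ell_0$ norm; ML decoding; Random duality; Overlap concentration.}

\section{Introduction}

With a Gaussian design, $\ell_0$ decoding amounts to minimizing $\|Gx\|$ over a non-convex subset of a sphere. Gordon's comparison \cite{Gor} bounds the minimum from below, but the bound need not be tight. Theorem 2 of \cite{St} gives the limit in terms of a functional $\bar\psi_{rd}$ with $r$ levels of lifting. It is derived from the general duality theorem of \cite{St1}. That theorem rests on the interpolation calculus of \cite{St2,St3} and is conditional on the frame introduced there.

We prove the formula unconditionally, as Theorem \ref{main} below. Apart from textbook facts about Gaussian variables and convex functions, we quote only the classical cascade identities (\ref{rpc}).

\section{Sparse regression setup}

Let $y=A\bar x+\sigma v$, where $A\in\R^{m\times n}$ and $v\in\R^m$ have iid standard normal entries, $\sigma>0$, and $\bar x$ is a deterministic unit vector with at most $k$ nonzero entries. Assume $m/n\to\alpha>0$ and $k/n\to\beta\in(0,1]$. For $0\le c_1<r_1$ put
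\[
\cF=\{x:\ \|x\|_0\le k,\ \|x\|=r_1,\ \bar x\cdot x=c_1\},\qquad
\sigma\xi_1(c_1,r_1)=\lim_{n\to\infty}\frac{1}{\sqrt n}\min_{x\in\cF}\|y-Ax\|.
\]
(For $c_1=r_1$ the set $\cF$ is a single point.) So that limits can exist, we let the empirical law of the numbers $s_i=\sqrt n\,\bar x_i$ converge weakly to some $\mu$. Every sequence of signals has this property along a subsequence. Set $r_2^2=\sigma^2+1-2c_1+r_1^2$ and
\[
X_n=\{(\bar x-x,\sigma)/r_2:\ x\in\cF\}\subset\R^{n+1}.
\]

For a compact set $X$ of unit vectors in $\R^N$ and a standard Gaussian $m\times N$ matrix $G$, let
\[
e(X)=N^{-1}\,\E\min_{x\in X}\|Gx\|^2 .
\]
The number $Ne(X)$ depends only on $m$ and on the inner products within $X$, and one more row increases it by at most $1$. Moving each point by at most $\eps$ changes $\sqrt{e(X)}$ by $O(\eps)$. Finally, $\min_X\|Gx\|$ has variance at most $1$. Taking $G=[A\ v]$, our task is therefore to find $\sigma\xi_1=r_2\lim\sqrt{e(X_n)}$.

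\subsection{Relation to prior work}

\emph{(i) Random duality.} The functional and the form of the interpolation are Stojnic's \cite{St,St1,St2,St3}. Interpolation with nested expectations goes back to Guerra \cite{Gue}.

\emph{(ii) Non-convex spin glasses.} Mourrat \cite{Mou} obtained a one-sided bound by showing that overlaps concentrate at an extremum of a penalized free energy. We borrow this device. His concentration argument uses Panchenko's ultrametricity and synchronization theorems \cite{Pan,Pan2}. Ours uses only special cases of the Ghirlanda--Guerra identities \cite{GG}, which we derive directly. For the other bound we use the Aizenman--Sims--Starr scheme \cite{ASS}, with blocks and a moment argument as in \cite{Pan,Pan2}. The plan of matching the two bounds through convexity of one part of the functional appears in \cite{CIM,CM}.

\emph{(iii) Recent exact formulas.} Ising and spherical perceptrons with bounded potentials are solved in \cite{OAI}; see \cite{CM} for further work. Conditional overlap concentration is proved without ultrametricity in \cite{Ho,BCHIM}, using the continuous form of the tilted law (\ref{tilt}) and the Brascamp--Lieb inequality. The log-concavity needed there comes from a Hamiltonian that is linear in the disorder, whereas ours is $-\frac b2\|Gx\|^2$. As noted in \cite{Bos}, those results do not directly cover min-max problems. We know of no earlier unconditional proof of the formula of \cite{St}.

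\subsection{Our contributions}

\begin{itemize}
\item Lemma \ref{overlap} gives overlap concentration without ultrametricity, log-concavity or symmetry.
\item Theorem \ref{general} deduces a lower bound for arbitrary sets and an upper bound for product sets.
\item Theorem \ref{main} is the formula of \cite{St}. It includes the existence of the limit and of the stationary points.
\end{itemize}

\subsection{Technical preliminaries}

Fix exponents $0=\zeta_1<\dots<\zeta_r$ and put $w_j=\zeta_{j+1}-\zeta_j$. For a function $H$ of independent variables $U_1,\dots,U_r$ define
\[
H_r=H,\qquad H_{j-1}=\zeta_j^{-1}\log\E_{U_j}e^{\zeta_jH_j},\qquad \varphi(H)=\varphi_\zeta(H)=\E H_1 .
\]
The functional $\varphi$ is convex, monotone in $H$ and in $\zeta$, and additive over independent summands. The \emph{tilted law} has density
\begin{equation}\label{tilt}
\prod_{j\ge2}e^{\zeta_j(H_j-H_{j-1})}=\exp\Big(\zeta_rH-\sum_{j<r}w_jH_j\Big).
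\end{equation}
We write $\tE$ for its expectation, and $\tE_j$, $\Var_j$ for its conditional mean and variance given $U_1,\dots,U_j$. The tilt preserves the law of $U_1$. Differentiating the recursion in a parameter gives
\begin{equation}\label{der}
\partial H_j=\tE_j\partial H,\qquad
\partial^2H_j=\sum_{i>j}\zeta_i\,\tE_j(\tE_i\partial H-\tE_{i-1}\partial H)^2\ge\zeta_{j+1}\Var_j(\partial H),
\end{equation}
where the second formula assumes that $H$ is affine in the parameter. If $g$ is a standard normal coordinate of $U_j$, integration by parts against (\ref{tilt}) reads
\begin{equation}\label{ibp}
\tE[gf]=\tE[\partial_gf]+\tE\Big[f\Big(\zeta_r\partial_gH-\sum_{j\le i<r}w_i\tE_i\partial_gH\Big)\Big].
\end{equation}

A \emph{path} is a sequence $0=p_0\le p_1\le\dots\le p_r$, with increments $\Delta p_j=p_j-p_{j-1}$. Put $u_p=\sum_j\sqrt{\Delta p_j}\,u^{(j)}$, where $u^{(j)}$ is a standard Gaussian vector included in $U_j$. We write $h_q$ for an independent field of the same kind. If $H$ depends on $p$ through $u=u_p$, then by (\ref{ibp}) the derivative of $\varphi(H)$ in a direction $\dot p$ is
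\begin{equation}\label{path}
\frac{\dot p_r}{2}\,\tE\big[\operatorname{tr}\nabla_u^2H+\zeta_r\|\nabla_uH\|^2\big]-\frac12\sum_{j<r}w_j\dot p_j\,\tE\|\tE_j\nabla_uH\|^2 .
\end{equation}
By continuity this also holds, one-sidedly, when some increments vanish. With a scalar $u_p$, define
\begin{gather*}
[p,q]=\sum_j\zeta_j(p_jq_j-p_{j-1}q_{j-1})=\zeta_rp_rq_r-\sum_{j<r}w_jp_jq_j,\\
K(\zeta,p,q,b)=\tfrac12[p,q]-\alpha\,\varphi\big(-\tfrac b2u_p^2\big),\qquad
\ell_X(\zeta,q)=\frac1N\,\varphi\Big(\sqrt N\max_{x\in X}h_q\cdot x\Big)\ge0 .
\end{gather*}
For $b>0$, call $(\zeta,p,q,b)$ \emph{matched} if $p_r=1$ and, under the tilt by $-\frac b2u_p^2$,
\[
q_j=\alpha b^2\,\tE(\tE_ju_p)^2,\qquad 1\le j\le r .
\]
For a matched tuple, (\ref{ibp}) applied to $\tE u_p^2$ gives
\begin{equation}\label{diag}
q_r/b+[p,q]=\alpha b,\qquad\text{and hence}\qquad 0<q_r\le\alpha b^2 .
\end{equation}
The \emph{scaling} $(\zeta,q,b)\mapsto(\zeta/\tau,\tau^2q,\tau b)$ preserves matching and multiplies $K$ and $\ell_X$ by $\tau$.

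\subsection{Connection to free energies}

Let $\zeta_r=1$, and take a Ruelle cascade $(v_\omega)_{\omega\in\mathbb N^{r-2}}$ with parameters $\zeta_2,\dots,\zeta_{r-1}$. For $j<r$, attach independent copies of $U_j$ to the vertices of depth $j-1$. Let $\av\cdot$ denote the average over independent samples, or replicas, from the measure on pairs $(\omega,U_r)$ proportional to $v_\omega e^{H}\,\mathbb P(dU_r)$. Superscripts label replicas, and $J\in\{1,\dots,r-1\}$ is the number of vertices shared by the branches of replicas 1 and 2. The following identities are classical \cite[Sections 14.2--14.3]{Tal}, \cite{PT}:
\begin{equation}\label{rpc}
\varphi(H)=\E\log\sum_\omega v_\omega\E_{U_r}e^H,\qquad
\E\av f=\tE f,\qquad
\E\av{f^1\tilde f^2\,1_{J=j}}=w_j\,\tE[\tE_jf\;\tE_j\tilde f].
\end{equation}
We use them for $H$, $f$, $\tilde f$ of polynomial growth in Gaussian variables, with $\E e^H<\infty$.

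Suppose that $H=H'-\frac b2\|z\|^2$, where $z$ is standard Gaussian given the system $H'$ and a sample from it. Reweighting by a decreasing function of $\|z\|$ lowers the mean of every increasing one. Hence, for $s>0$,
\begin{equation}\label{mom}
\E\av{\|z\|^s}\le\E\|\mathcal N(0,I)\|^s .
\end{equation}
The same applies to any subvector of $z$.

\section{Lifted duality for general sets}

In this section $\zeta_r=1$, $\delta=\max_jw_j$, and $U_r$ includes a point $x$ chosen uniformly from a finite set of unit vectors in $\R^N$. The matrix $G$ is included in $U_1$. Add a new standard Gaussian vector $g_j$ to each $U_j$ and put
\[
H^a=H+\sum_{j=1}^ra_j\,g_j\cdot x,\qquad
\Phi(H)=\max_{a\in\R^r}\Big\{\varphi(H^a)-\sum_j(a_j-N^{1/3})^2\Big\}.
\]
By (\ref{ibp}), $\partial_{a_j}\varphi(H^a)$ equals $a_j$ times a number in $[0,1]$. So the maximum is attained, every maximizer lies in $[N^{1/3},2N^{1/3}]^r$, and $0\le\Phi(H)-\varphi(H)\le2rN^{2/3}$.

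\begin{lemma}\label{overlap}
Suppose that $\Var H^a_1\le CN$ whenever $\|a\|_\infty\le3N^{1/3}$. Let $a$ be a maximizer, and put $p_j=\tE\|\tE_jx\|^2$ in the system $H^a$. Then $p$ is a path with $p_r=1$, and
\[
\E\av{(x^1\cdot x^2-p_J)^2}\le2\delta+O_{\zeta,C}(N^{-1/12}).
\]
\end{lemma}

\begin{proof}
We first show that $g_j\cdot x/a_j$ concentrates. Let $F(\theta)$ be $H_1^a$ with $a_j$ shifted by $\theta$, and let $\bar F=\E F$. Maximality gives $\bar F(\theta)\le\bar F(0)+\theta\bar F'(0)+\theta^2$. Thus $\bar F''(0)\le2$, and (\ref{der}) gives $\tE\Var_1(g_j\cdot x)\le2/\zeta_2$. Since $F$ is convex, $F'(0)=\tE_1[g_j\cdot x]$ lies between the difference quotients at $\pm\theta$. Taking $\theta=N^{1/4}$, we get $\E|F'(0)-\bar F'(0)|\le\theta+3\sqrt{CN}/\theta=O(N^{1/4})$. Since $a_j\ge N^{1/3}$, it follows that
\[
\tE[f\,g_j\cdot x/a_j]\approx0\qquad\text{whenever }\tE f=0\text{ and }|f|\le2 .
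\]
Here $\approx$, and $\lesssim$ below, allow an additive error $O(N^{-1/12})$.

Put $\rho_j=x\cdot\tE_jx$, so that $|\rho_j|\le1$ and $\tE\rho_j=p_j$. By (\ref{ibp}),
\[
\tE[f\,g_j\cdot x/a_j]=\tE[x\cdot\nabla_{g_j}f/a_j]+\tE\Big[f\Big(1-\sum_{j\le i<r}w_i\rho_i\Big)\Big].
\]
Subtracting the same identity at level $j+1$ leaves
\begin{equation}\label{key}
w_j\,\tE[f\rho_j]\approx\tE\Big[x\cdot\Big(\frac{\nabla_{g_j}}{a_j}-\frac{\nabla_{g_{j+1}}}{a_{j+1}}\Big)f\Big].
\end{equation}

First take $f=\rho_{j+1}-p_{j+1}$. It depends on $g_j$ and $g_{j+1}$ only through $a_jg_j+a_{j+1}g_{j+1}$, so the right side of (\ref{key}) is zero. Thus $\rho_j$ and $\rho_{j+1}$ are almost uncorrelated under the tilted law, and
\[
\Var\rho_j\lesssim\Var(\rho_{j+1}-\rho_j)\le\tE\|\tE_{j+1}x-\tE_jx\|^2=p_{j+1}-p_j .
\]
Next take $f=\rho_j-p_j$, which does not involve $g_{j+1}$. The right side of (\ref{key}) is now $\tE[x^T(\nabla^2H^a_j)x]$, with the Hessian taken in $a_jg_j$. By (\ref{der}) this is at least $\zeta_{j+1}\tE[x^T\Sigma_jx]$, where $\Sigma_j$ is the covariance matrix of $x$ under $\tE_j$. Since $w_j\le\zeta_{j+1}$, we obtain $\tE[x^T\Sigma_jx]\lesssim\Var\rho_j$. Finally, by (\ref{rpc}),
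\[
\E\av{(x^1\cdot x^2-p_J)^2}=\sum_{j<r}w_j\big(\Var\rho_j+\tE[x^T\Sigma_jx]\big)\lesssim2\sum_{j<r}w_j(p_{j+1}-p_j)\le2\delta.\qedhere
\]
\end{proof}

For $Y\subset\R^M$, let $Y^{[l]}=l^{-1/2}(Y\times\dots\times Y)\subset\R^{lM}$.

\begin{theorem}\label{general}
Fix $b>0$.

(a) Fix $(\zeta,q)$ with $\zeta_r=1$. For finite sets $X$ of unit vectors in $\R^N$, as $N\to\infty$ and $m/N\to\alpha$,
\[
\frac b2e(X)\ge\min_{p:\,p_r=1}K(\zeta,p,q,b)-\ell_X(\zeta,q)-\frac{\log|X|}N-\alpha b^2\sqrt\delta-o(1).
\]

(b) Let $Y$ be a finite set of unit vectors in $\R^M$, and let $m=\lfloor\alpha lM\rfloor$. Then
\[
\limsup_{l\to\infty}\frac b2e(Y^{[l]})\le\sup\big\{K(\zeta,p,q,b)-\ell_Y(\zeta,q)\big\}+\frac{\log|Y|+b}M,
\]
where the supremum is over all $r$ and all matched tuples with $\zeta_r=1$ and the given $b$.
\end{theorem}

\begin{proof}[Proof of (a)]
For $t\in[0,1]$ and a path $P$ with $P_r=1-t$, set $z=\sqrt t\,Gx+u_P$ and
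\[
H=-\tfrac b2\|z\|^2+\sqrt N\,h_{(1-t)q}\cdot x,\qquad
\Theta(t,P)=\Phi(H)-\tfrac N2[P,q]-tN\alpha b^2\sqrt\delta .
\]
We have $\|\nabla_{U_1}H^a\|^2\le b^2\|z\|^2+Nq_1+a_1^2$. By (\ref{der}), (\ref{mom}) and the Gaussian Poincar\'e inequality, Lemma \ref{overlap} applies uniformly in $(t,P)$.

Suppose that $\Theta$ attains its maximum at a point with $t>0$. Take $a$ and $p$ from Lemma \ref{overlap} at that point. Keeping $a$ fixed, move to $(t-s,P+sp)$, which is admissible for small $s\ge0$. We differentiate at $s=0$, using (\ref{path}) for the two fields and (\ref{ibp}) for $G$. The field $h$ contributes $\frac N2[p,q]$, which cancels the derivative of $-\frac N2[P,q]$. The one-replica terms of $G$ and $u_P$ cancel because $p_r=\|x\|^2=1$. What remains is
\[
\tfrac{b^2}2\,\E\av{(x^1\cdot x^2-p_J)\,z^1\cdot z^2}+N\alpha b^2\sqrt\delta .
\]
By Cauchy--Schwarz, (\ref{mom}) and Lemma \ref{overlap}, the first term has absolute value at most $\frac{b^2}2(m+1)\sqrt{2\delta+o(1)}$. The derivative is therefore positive for large $N$, a contradiction.

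Hence $\Theta(1,0)\le\max_P\Theta(0,P)$. The left side is at least $-\frac b2Ne(X)-\log|X|-N\alpha b^2\sqrt\delta$. At $t=0$ the two terms of $H$ are independent, so $\Theta(0,P)\le N\ell_X-NK(\zeta,P,q,b)+o(N)$.
\end{proof}

\begin{proof}[Proof of (b)]
Let $N=lM$, $x\in Y^{[l]}$, $z=Gx$ and $H=-\frac b2\|z\|^2$. Then $F_l=\varphi(H)$ does not depend on $\zeta$, and $-\frac b2m\le F_l\le-\frac b2Ne(Y^{[l]})$. We must bound $F=\liminf F_l/l$ from below.

For each $r$ take equally spaced exponents. Then $\Phi_l=\Phi(H)$ equals $F_l+o(l)$, so $\liminf_l(\Phi_{l+1}-\Phi_l)\le F$. By Lemma \ref{overlap} we can choose $l=l(r)$ so large that, as $r\to\infty$,
\begin{equation}\label{seq}
\Phi_{l+1}-\Phi_l\le F+o(1),\qquad rN^{-1/3}\to0,\qquad \E\av{(x^1\cdot x^2-p_J)^2}\to0 .
\end{equation}
Here $\av\cdot$ and $p$ refer to a maximizer $a$ for $\Phi_l$. Define $q$ so that $(\zeta,p,q,b)$ is matched.

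We use the following \emph{replacement rule}. Let $\eta$ and $\tilde\eta$ be fields of fixed dimension. Suppose that, given a system and any fixed number of its replicas, the values of each field at those replicas are jointly Gaussian. Suppose also that the means and covariances are bounded for $\tilde\eta$, and that those for $\eta$ differ from them by $o(1)$ in probability. Then, for bounded continuous $f_1,f_2$ and uniformly bounded numbers $\kappa_j$, the pair
\[
\big(\av{f_1(\eta)},\ \av{\kappa_Jf_2(\eta^1,\eta^2)}\big)
\]
has the same subsequential limit laws as the pair formed with $\tilde\eta$. Indeed, both pairs are bounded, and each mixed moment is an average over finitely many replicas.

\emph{Step 1: the overlap of the residuals.} Put $S_{12}=b^2z^1\cdot z^2/N$ and $S_{11}=b^2\|z^1\|^2/N$. We claim that
\begin{equation}\label{res}
\E\av{(S_{12}-q_J)^2}\to0,\qquad\E\av{(S_{11}-q_r)^2}\to0 .
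\end{equation}
Let $\eta=(z_1,z_2)$, and let $\av\cdot'$ refer to the system without the first two rows. For $f\ge0$ not involving these rows, Jensen's inequality gives
\[
\E\av f\ge\E\av{fe^{-b(\|\eta^1\|^2+\|\eta^2\|^2)/2}}'\ge e^{-2b}\,\E\av f' .
\]
So the last limit in (\ref{seq}) also holds for $\av\cdot'$, and the rule applies to $\eta$ and a two-dimensional $u_p$. By symmetry of the rows and (\ref{mom}),
\[
\E\av{(S_{12}-q_J)^2}=\E\Big\langle\prod_{i=1,2}(\alpha b^2z_i^1z_i^2-q_J)\Big\rangle+o(1).
\]
Each term of the expanded product gives a ratio $\av{\kappa_Jf_2}'/(\av{f_1}')^2$ with $f_1=e^{-b\|\eta\|^2/2}$. The denominator is at least $\exp(-b\av{\|\eta\|^2}')$, so its reciprocal is tight. The ratio is bounded in $L^2$ by (\ref{mom}). Both facts also hold for $u_p$, so we may replace $\eta$ by $u_p$ at a cost $o(1)$. The tilted law then factorizes, and by (\ref{rpc}) the expectation becomes $\sum_jw_j\big(\alpha b^2\tE(\tE_ju_p)^2-q_j\big)^2=0$. The same argument with one replica treats $S_{11}$.

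\emph{Step 2: one more block.} Write a point of $Y^{[l+1]}$ as $(\sqrt l\,x,y)/\sqrt{l+1}$ with $y\in Y$. In $\Phi_{l+1}$, use the trial value $a\sqrt{1+1/l}$, drop the part of the perturbation that acts on $y$, and raise the number of new rows to $d=\lceil\alpha M\rceil$. None of these steps increases the value, and the penalty differs from that in $\Phi_l$ by $O(rN^{-1/3})$.

Let $G'$ consist of the new columns of the old rows, and $G''$ of the old columns of the new rows. The old rows contribute to the squared norm
\[
\frac{\|\sqrt l\,z+G'y\|^2}{l+1}=\|z\|^2-\frac{\|z\|^2}l+\frac{2z\cdot G'y}{\sqrt l}+\alpha M+o(1).
\]
The new rows contribute at most $\|z'\|^2+o(1)$, where $z'=(1+l^{-1/2})^{1/2}G''x$. In both cases the supremum of the error over $(x,y)$ tends to zero in $L^1$. With $h=-bG'^Tz/\sqrt N$, we obtain
\[
F+o(1)\ge\E\log\av{e^{\Gamma(S_{11},h,z')}},\qquad
\Gamma(s,h,z')=\frac M{2b}(s-\alpha b^2)+\log\E_ye^{\sqrt Mh\cdot y}-\frac b2\|z'\|^2 .
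\]
The coordinates of $h$ and $z'$ are independent Gaussian fields with covariances $S_{12}$ and $x^1\cdot x^2+o(1)$. By (\ref{seq}) and (\ref{res}), the rule applies to $(S_{11},h,z')$ and $(q_r,h_q,u_p)$.

Lower $\Gamma$ to $\min(\Gamma,B)$ with $B>0$. The logarithm then lies between $-\av{|\Gamma|}$ and $B$, so it is bounded in $L^2$ and the replacement costs $o(1)$. After the replacement $\E\av{e^{2\Gamma}}$ is bounded, so we can let $B\to\infty$ uniformly in $r$. Now (\ref{rpc}), additivity of $\varphi$ and (\ref{diag}) give
\[
F+o(1)\ge-\tfrac M2[p,q]+M\ell_Y(\zeta,q)-\log|Y|+d\,\varphi(-\tfrac b2u_p^2).
\]
Since $d\le\alpha M+1$ and $-b/2\le\varphi(-\frac b2u_p^2)\le0$, this proves (b).
\end{proof}

\section{Concrete implementation}

We now evaluate the two parts of the dual for $X_n$. Take $p_r=q_r=1$, put $\chi=\sum_j\zeta_j\Delta q_j$, and let $\gamma_{sq}>0$ and $\lambda=(\gamma,\nu_1,\nu)$ with $\gamma>\chi/2$. With scalar $h_q$ and $u_p$, the functional of \cite[Theorem 2]{St} is given by
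\begin{align}
D_s&=sh_q-\min\Big(-\frac{(h_q+\nu_1s)^2}{4\gamma}+\nu,\,0\Big),\nonumber\\
L(\zeta,q,\lambda)&=\frac{\sigma^2}2\chi+\gamma r_1^2+\nu_1c_1+\nu\beta+\lim_{n\to\infty}\frac1n\sum_{i=1}^n\varphi(D_{s_i}),\nonumber\\
\bar\psi_{rd}&=\frac{r_2^2}2[p,q]+\gamma_{sq}r_2-\alpha\,\varphi\Big(-\frac{r_2u_p^2}{4\gamma_{sq}}\Big)-L(\zeta,q,\lambda).\label{psi}
\end{align}
Our levels run in the opposite order: $\zeta_j=\mathbf c_{r+2-j}$, $p_j=\mathbf p_{r+1-j}$ and $q_j=\mathbf q_{r+1-j}$. The signs and the factor $r_2$ inside $\varphi$ are those used in the evaluations of \cite[Section 4.1]{St}.

\medskip\noindent\underline{\emph{\textbf{(i) The sparse part.}}} We need two continuity properties of $\ell_X$ at $q_r=1$. Let $\bar q$ be the step function equal to $q_j$ on $[\zeta_j,\zeta_{j+1})$, with $\zeta_{r+1}=\infty$. If $Y\subset X$ is an $\eps$-net with $\eps\le1$, then
\begin{equation}\label{cont}
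|\ell_X(\zeta,q)-\ell_X(\zeta',q')|\le\tfrac12\|\bar q-\bar q'\|_{L^1},\qquad
\ell_Y\le\ell_X\le\ell_Y+2\eps(1+\zeta_r).
\end{equation}
The first bound follows from (\ref{path}) after smoothing the maximum and inserting levels with zero increments to make the exponents agree. For the second, use
\[
\max_Xh\cdot x\le(1-\eps)\max_Yh\cdot x+2\eps\|h\|,
\]
convexity of $\varphi$, and $\varphi(2\sqrt N\|h\|)\le\zeta_r^{-1}\log\E e^{2\zeta_r\sqrt N\|h\|}\le2N(1+\zeta_r)$.

\begin{lemma}\label{repair}
(a) Let $\eps>0$ be small and $n$ large. If $\|x\|_0\le k+\eps n$, $|\|x\|-r_1|\le\eps$ and $|\bar x\cdot x-c_1|\le\eps$, then $\operatorname{dist}(x,\cF)=O(\eps^{1/4})$.

(b) $\limsup_ne(X_n)\le\limsup_le(X_{n_0}^{[l]})+o(1)$ as $n_0\to\infty$.
\end{lemma}

\begin{proof}
(a) Let $i=\lceil\eps n\rceil$. Choose a set $S$ of $k$ indices containing those of the $i$ largest entries of $\bar x$ and of the $k-i$ largest entries of $x$, in absolute value. Then $\|\bar x_S\|\ge\sqrt\eps$. The vector $x_{S^c}$ has at most $2i$ nonzero entries and norm $O(\sqrt\eps)$, so $|\bar x\cdot x_{S^c}|=O(\sqrt\eps)\|\bar x_S\|$. With $u=\bar x_S/\|\bar x_S\|$ and $t=c_1/\|\bar x_S\|$, this gives $u\cdot x_S=t+O(\sqrt\eps)$.

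If $t\le r_1$, change the components of $x_S$ along $u$ and orthogonal to $u$ in $\R^S$ to have sizes $t$ and $\sqrt{r_1^2-t^2}$. This reaches $\cF$ by a move of size $O(\eps^{1/4})$. If $t>r_1$, then $t=r_1+O(\sqrt\eps)$ and $x_S$ is within $O(\eps^{1/4})$ of $r_1u$. That vector is supported in the support of $\bar x$ and has overlap $c_1+O(\sqrt\eps)$ with $\bar x$. Adjust it in the same way, inside a set of $k$ indices containing that support.

(b) Let $l=\lfloor n/(n_0+1)\rfloor$. Form $\bar x'\in\R^n$ from $l$ copies of the $n_0$-dimensional signal, divided by $\sqrt l$ and padded with zeros. Then $X_{n_0}^{[l]}$ has the same inner products as a set of vectors $(\bar x'-x',\sigma)/r_2$ with $\|x'\|=r_1$, $\bar x'\cdot x'=c_1$ and $\|x'\|_0\le k+o(n)$. Here and below, $n\to\infty$ first and then $n_0\to\infty$.

By weak convergence, a permutation matches all but $o(n)$ entries of $\sqrt n\,\bar x'$ with those of $\sqrt n\,\bar x$ to within $o(1)$. Both signals are unit vectors, so the norms of their unmatched parts differ by $o(1)$. An orthogonal map of the unmatched coordinates makes these parts parallel. The combined map sends $\bar x'$ to within $o(1)$ of $\bar x$ and adds $o(n)$ to each support. By (a), it sends every $x'$ to within $o(1)$ of $\cF$. The properties of $e$ listed in Section 2 finish the proof.
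\end{proof}

\begin{lemma}\label{sparse}
The limit defining $L$ exists. It is $C^1$ in $\lambda$, and jointly $C^1$ where the increments of $q$ are positive. The limit $\ell=\lim_n\ell_{X_n}$ exists, uniformly over all $r$ and all $(\zeta,q)$ with $q_r=1$ and $\zeta_r$ bounded. Moreover,
\[
r_2\,\ell(r_2\zeta,q)=\min_\lambda L(\zeta,q,\lambda).
\]
\end{lemma}

\begin{proof}
The function $D_s$ differs from the quadratic form $Q_s=sh_q+(h_q+\nu_1s)^2/(4\gamma)$ by a Lipschitz function bounded by $|\nu|$. Gaussian integration gives $\varphi(Q_s)=\kappa_0+\kappa s^2$. Here $\kappa_0,\kappa\ge0$ are smooth in the parameters, and $\kappa_0\to\infty$ as $\gamma\downarrow\chi/2$. The tilt by $Q_s$ is Gaussian, with mean proportional to $s$ and covariance independent of $s$. The remainder $f(s)=\varphi(D_s)-\varphi(Q_s)$ is the nested functional of $D_s-Q_s$ under this Gaussian law. It is continuous in $s$, bounded by $|\nu|$, and $C^1$ in the parameters with derivatives locally $O(1+|s|)$. As $\sum s_i^2=n$, the limit in $L$ equals $\kappa_0+\kappa+\int f\,d\mu$ and is $C^1$.

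Let $\theta=(r_1^2,c_1,\beta)$. For $x$ supported in $S$, put $\theta(x,S)=(\|x\|^2,\bar x\cdot x,|S|/n)$. With $h=h_q\in\R^n$, maximization in each coordinate gives
\begin{equation}\label{lag}
\Lambda:=\max_{x,S}\big\{\sqrt n\,h\cdot(\bar x-x)+n\lambda\cdot(\theta-\theta(x,S))\big\}=n\lambda\cdot\theta+\sum_iD_{s_i}(h_i).
\end{equation}
Since $\varphi\ge\E$, we have $L\ge\lambda\cdot(\theta-\theta')$ for every limit $\theta'$ of deterministic triples $\theta(x,S)$. These limits fill a neighborhood of $\theta$: place $S$ on the largest entries of $\bar x$ and use $c_1<r_1$. So $L$ is coercive and has a minimizer $\lambda$, at which $\nabla_\lambda L=0$. (If $\beta=1$, then $L$ is constant in $\nu\le0$, and we argue on $\nu\ge0$.) Fix this $\lambda$.

Let $D=\sqrt n\max_{x\in\cF}h\cdot(\bar x-x)$. The last coordinate of $r_2X_n$ contributes $\sigma^2\chi/2$, so it suffices to prove $\varphi(D)=\varphi(\Lambda)+o(n)$. Clearly $D\le\Lambda+o(n)$.

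For the converse, let $(x^*,S^*)$ attain (\ref{lag}), and use the tilt by $\Lambda$, which is a product over the coordinates. The gradient of the convex function $\lambda\mapsto\varphi(\Lambda)/n$ is $\theta-\tE\,\theta(x^*,S^*)$, and it tends to $\nabla_\lambda L=0$. By (\ref{tilt}), the $i$th factor of the tilt has density at most $e^{2\zeta_r|\nu|}$ relative to the tilt by $Q_{s_i}$. Also $\sqrt n\,x_i^*=-(h_i+\nu_1s_i)/(2\gamma)+O(1)$. Hence the $i$th summand of $n\theta(x^*,S^*)$ has variance $O(1+s_i^2)$, and $\tE\|h\|^2=O(n)$. Thus $\theta(x^*,S^*)\to\theta$ in $L^2$, and $\operatorname{dist}(x^*,\cF)\to0$ in $L^2$ by Lemma \ref{repair}(a). Convexity of $\varphi$ now gives
\[
\varphi(D)\ge\varphi(\Lambda)+\tE(D-\Lambda)\ge\varphi(\Lambda)-o(n).
\]
Uniformity follows from (\ref{cont}), because monotone functions from a bounded interval to $[0,1]$ form a totally bounded set in $L^1$.
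\end{proof}

\noindent\underline{\emph{\textbf{(ii) The spherical part.}}} Here $q_r>0$ is arbitrary. Put $T=q_r/(2b)+K$. When $q_r=1$, (\ref{psi}) becomes
\begin{equation}\label{split}
\bar\psi_{rd}=r_2\,T\big(r_2\zeta,p,q,1/(2\gamma_{sq})\big)-L(\zeta,q,\lambda).
\end{equation}
By (\ref{der}) and (\ref{path}), a tuple with $p_r=1$ is matched exactly when $\partial_bT=0$ and $\partial_{p_j}T=0$ for $1\le j<r$. For $B_0>0$ put $B_j=B_0+\sum_{i\le j}\zeta_i\Delta q_i$ and
\[
W_{B_0}=\frac12\Big(B_r+\frac{\alpha q_1}{B_0}+\alpha\sum_{j\ge2}\frac1{\zeta_j}\log\frac{B_j}{B_{j-1}}\Big),\qquad W(\zeta,q)=\inf_{B_0>0}W_{B_0}.
\]
This expression is familiar from the spherical Parisi formula \cite{Tal2}.

\begin{lemma}\label{sphere}
We have $T\ge W$ whenever $p_r=1$, with equality for matched tuples. Each $(\zeta,q)$ has exactly one matched pair $(p,b)$, and this pair depends smoothly on $(\zeta,q)$.
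\end{lemma}

\begin{proof}
Let $V_j=1/b+\sum_{i>j}\zeta_i\Delta p_i$, and let $v_j$ be the $j$th partial sum of $u_p$. For $H=-\frac b2u_p^2$, Gaussian integration gives $H_j=-v_j^2/(2V_j)+\text{const}$ and
\[
-2\varphi(H)=\frac{p_1}{V_0}+\sum_{j\ge2}\frac1{\zeta_j}\log\frac{V_{j-1}}{V_j}.
\]
Under the tilt, $b\,\tE_ju_p=v_j/V_j$, and $v_j$ has variance $\Delta p_jV_j/V_{j-1}$ given the earlier levels. So matching means $\Delta q_j=\alpha\Delta p_j/(V_{j-1}V_j)$ for all $j$. Setting $B_j=\alpha/V_j$, this is equivalent to
\begin{equation}\label{closed}
\Delta p_j=\frac{\alpha\,\Delta q_j}{B_{j-1}B_j},\qquad b=\frac{B_r}\alpha
\end{equation}
for some $B_0>0$. The condition $p_r=1$ then says that $dW_{B_0}/dB_0=0$. The function $W_{B_0}$ has positive second derivative and diverges at $0$ and $\infty$, so this equation has a unique root, which is smooth in $(\zeta,q)$.

For arbitrary $(p,b)$ choose $B_0=\alpha/V_0$, and put $\phi_j=B_jV_j-\alpha-\alpha\log(B_jV_j/\alpha)$. Then $\phi_j\ge0$ and $\phi_1=0$. The identities
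\[
B_jV_j-B_{j-1}V_{j-1}=\zeta_j(V_j\Delta q_j-B_{j-1}\Delta p_j),\qquad
\sum_{j\ge1}(V_j\Delta q_j-B_{j-1}\Delta p_j)=\frac{q_r}b+[p,q]-B_r
\]
give
\[
2(T-W_{B_0})=\sum_{j\ge2}\frac{\phi_j-\phi_{j-1}}{\zeta_j}.
\]
This is nonnegative by summation by parts, since $1/\zeta_j$ decreases. For a matched tuple every $\phi_j$ vanishes and $B_0$ is the minimizer.
\end{proof}

We can now state the formula. Define the nondecreasing sequence
\[
\Psi_r=\sup_{\zeta,q,\gamma,\nu_1,\nu}\ \min_{p,\gamma_{sq}}\ \bar\psi_{rd},
\]
where at most $r$ levels are allowed. The stationarity system of \cite{St}, in the non-fixed coordinates, is
\begin{equation}\label{stat}
\frac{\partial\bar\psi_{rd}}{\partial p}=\frac{\partial\bar\psi_{rd}}{\partial q}=\frac{\partial\bar\psi_{rd}}{\partial\zeta}=0,\qquad
\frac{\partial\bar\psi_{rd}}{\partial\gamma_{sq}}=\frac{\partial\bar\psi_{rd}}{\partial\gamma}=\frac{\partial\bar\psi_{rd}}{\partial\nu_1}=\frac{\partial\bar\psi_{rd}}{\partial\nu}=0 .
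\end{equation}

\begin{theorem}\label{main}
In the setup of Section 2, the limit $\xi_1(c_1,r_1)$ exists in $L^2$, and
\[
\sigma\xi_1(c_1,r_1)=\max\Big(0,\ \lim_{r\to\infty}\Psi_r\Big).
\]
It is positive if $\beta<\alpha$. Whenever $\Psi_r>0$, the system (\ref{stat}) has a solution with at most $r$ levels at which $\bar\psi_{rd}=\Psi_r$. No solution with at most $r$ levels has a value larger than $\Psi_r$.
\end{theorem}

\begin{proof}
By (\ref{split}) and Lemmas \ref{sparse} and \ref{sphere}, $\Psi_r/r_2$ is the supremum of $W-\ell$ over pairs $(\zeta,q)$ with at most $r$ levels and with $q$ ending at $1$. Let $\Psi=\lim_r\Psi_r/r_2$. Scaling multiplies both $W$ and $\ell$ by $\tau$. In dimension $N$ we use $\eps$-nets with at most $(3/\eps)^N$ points.

\emph{Lower bound.} Fix $(\zeta,q)$ with $q_r=1$, and fix $b>0$ and $\tau>\zeta_r$. Insert levels with $\Delta q_j=0$ until the exponents partition $[0,\tau]$ with mesh at most $\delta\tau$. This changes neither $W$ nor $\ell$. Apply Theorem \ref{general}(a) to an $\eps$-net $Y$ of $X_n$, with parameters $(\zeta/\tau,\tau^2q,\tau b)$. Dividing by $\tau$ and using $T\ge W$ gives
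\[
\frac b2e(Y)+\frac1{2b}\ge W-\ell-\frac{\log(3/\eps)}\tau-\alpha\tau b^2\sqrt\delta-o(1).
\]
Let $n\to\infty$, $\delta\to0$, $\tau\to\infty$ and $\eps\to0$, in this order. Optimizing over $b$ and $(\zeta,q)$ gives $\liminf\sqrt{e(X_n)}\ge\Psi$.

\emph{Upper bound.} Fix $b\ge1$, and let $Y$ be a $b^{-2}$-net of $X_{n_0}$. Consider a matched tuple with $\zeta_r=1$, and put $\tau=\sqrt{q_r}\le b\sqrt\alpha$. This tuple is the scaling by $\tau$ of one with $q_r=1$ and top exponent $\tau$. By (\ref{cont}) and Lemmas \ref{sparse} and \ref{sphere},
\[
K-\ell_Y=W-\ell_Y-\frac{\tau^2}{2b}\le\tau(\Psi+\eta)-\frac{\tau^2}{2b}\le\frac b2(\Psi+\eta)_+^2,
\]
where $\eta=2b^{-2}(1+b\sqrt\alpha)+o(1)$ as $n_0\to\infty$, uniformly over such tuples. Theorem \ref{general}(b) now gives
\[
\limsup_le(X_{n_0}^{[l]})\le\limsup_le(Y^{[l]})\le(\Psi+\eta)_+^2+\frac{2\log(3b^2)}b+\frac2{n_0}.
\]
Apply Lemma \ref{repair}(b), and let $n_0\to\infty$ and then $b\to\infty$. We obtain $\limsup e(X_n)\le\Psi_+^2$, which proves the formula.

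\emph{Positivity.} The distance from $y$ to the span of $k$ given columns of $A$ is at least $\sigma$ times the norm of a standard Gaussian vector in $\R^{m-k}$. If $\beta<\alpha$, it is below $\eps\sqrt n$ with probability at most $(C\eps)^{m-k}$. For small $\eps$, a union bound over at most $2^n$ supports gives $\xi_1>0$.

\emph{Stationarity.} At a solution of (\ref{stat}), the argument of $T$ in (\ref{split}) is matched. By Lemma \ref{sphere} it attains the inner minimum, so its value is at most $\Psi_r$.

Now let $\Psi_r>0$. Take a maximizing sequence for $W-\ell$ along which $q$ converges and each $\zeta_j$ converges in $[0,\infty]$. Let $i$ be the last index with a finite limit, and delete the levels above $i$. This lowers $\ell$ by at least $\frac12\sum_{j>i}\zeta_j\Delta q_j$, as one sees by choosing $x$ to maximize the field of the first $i$ levels. For each fixed $B_0$, it lowers $W_{B_0}$ by $\frac12\sum_{j>i}\zeta_j\Delta q_j+o(1)$. The limit of the first $i$ levels therefore has $W-\ell\ge\Psi_r/r_2$, and $q_i>0$, since otherwise $W=0$. Scaling by $q_i^{-1/2}\ge1$ produces a maximizer.

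Merge levels with equal exponents and delete levels $j\ge2$ with $\Delta q_j=0$. Return to the variables of (\ref{split}), with the minimizing $\lambda$ and the matched $(p,b)$. The only remaining boundary case is $q_1=0$. In that case $p_1=0$, so $\partial_{q_1}W=\partial_{q_1}T=0$. But raising $q_1$ lowers $L$ at rate at least $\sigma^2\zeta_2/2$, because $\varphi(D_s)$ does not increase by (\ref{path}). This contradicts maximality, so the maximizer is interior. The matched pair is smooth in $(\zeta,q)$ and makes the derivatives in $p$ and $\gamma_{sq}$ vanish. The chain rule then gives the rest of (\ref{stat}).
\end{proof}

\noindent\textbf{Remark.} In \cite{St} the identity is written as $\sigma\xi_1=\bar\psi_{rd}$ at a solution of (\ref{stat}), and the choice of $r$ and of the solution is left to the assumed frame. A choice is necessary, since Table 3 there lists different values for $r=1,2,3$. Theorem \ref{main} supplies it: among solutions with ordered exponents, take the one of largest value and let $r$ grow. When $\xi_1>0$, the identity holds at a finite level exactly when $\Psi_r$ is eventually constant. We neither assume nor claim that this happens.

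\subsection{The first levels of lifting}

For $r=1$ we have $W=\sqrt\alpha$, and $\Psi_1$ is Gordon's bound. For general $r$, (\ref{closed}) gives closed form relations among the lifting parameters. At $r=2$ they become
\[
\gamma_{sq}=\frac12\,\frac{1-p_1}{1-q_1}\sqrt{\frac{\alpha q_1}{p_1}},\qquad
r_2\zeta_2=\frac1{1-p_1}\sqrt{\frac{\alpha p_1}{q_1}}-\frac1{1-q_1}\sqrt{\frac{\alpha q_1}{p_1}},
\]
which is Corollary 2 of \cite{St}.

\section{Conclusion}

The formula for the $\ell_0$ ML objective follows from one concentration estimate, used once at the maximum of an interpolation and once in a cavity step. Each level of lifting gives a lower bound, and these bounds converge to the exact value whenever that value is positive. Our results concern the objective only. They do not address the behavior of descending algorithms, which is also discussed in \cite{St}.

\begin{thebibliography}{99}\small
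\bibitem{ASS} M. Aizenman, R. Sims, and S. Starr. Extended variational principle for the Sherrington--Kirkpatrick spin-glass model. \emph{Phys. Rev. B} 68:214403, 2003.
\bibitem{Bos} D. Bosch. A matrix Gordon inequality for non-convex min-max problems via nested Gibbs measures. arXiv:2612.20278.
\bibitem{BCHIM} J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa, and J.-C. Mourrat. Free energy of non-convex vector spin glasses. arXiv:2610.18744.
\bibitem{CIM} H.-B. Chen, V. Issa, and J.-C. Mourrat. Free energy of non-convex multi-species spin glasses with centered Ising spins. arXiv:2606.16636.
\bibitem{CM} H.-B. Chen and J.-C. Mourrat. On Hamilton--Jacobi equations and perceptron models. arXiv:2611.20870.
\bibitem{GG} S. Ghirlanda and F. Guerra. General properties of overlap probability distributions in disordered spin systems. \emph{J. Phys. A} 31, 1998.
\bibitem{Gor} Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. \emph{Lecture Notes in Math.} 1317, 1988.
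\bibitem{Gue} F. Guerra. Broken replica symmetry bounds in the mean field spin glass model. \emph{Comm. Math. Phys.} 233, 2003.
\bibitem{Ho} F.-H. Ho. Convergence of the free energy of vector spin glasses with non-convex interactions. arXiv:2609.39307.
\bibitem{OAI} OpenAI. The free energy of the Ising random perceptron; The free energy of the spherical random perceptron. Preprints, github.com/openai/math, September 2026.
\bibitem{Mou} J.-C. Mourrat. Nonconvex interactions in mean-field spin glasses. \emph{Probab. Math. Phys.} 2:281--339, 2021.
\bibitem{Pan} D. Panchenko. \emph{The Sherrington--Kirkpatrick Model}. Springer, 2013.
\bibitem{Pan2} D. Panchenko. Free energy in the mixed $p$-spin models with vector spins. \emph{Ann. Probab.} 46, 2018.
\bibitem{PT} D. Panchenko and M. Talagrand. Guerra's interpolation using Derrida--Ruelle cascades. arXiv:0708.3641.
\bibitem{St} M. Stojnic. Theoretical limits of descending $\ell_0$ sparse-regression ML algorithms. arXiv:2410.07651.
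\bibitem{St1} M. Stojnic. Fully lifted random duality theory. arXiv:2312.00070.
\bibitem{St2} M. Stojnic. Bilinearly indexed random processes -- stationarization of fully lifted interpolation. arXiv:2311.18097.
\bibitem{St3} M. Stojnic. Fully lifted interpolating comparisons of bilinearly indexed random processes. Preprint, 2023.
\bibitem{Tal2} M. Talagrand. Free energy of the spherical mean field model. \emph{Probab. Theory Related Fields} 134, 2006.
\bibitem{Tal} M. Talagrand. \emph{Mean Field Models for Spin Glasses, Volume II}. Springer, 2011.
\end{thebibliography}

\end{document}
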